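# Size of the Reduced Monge Polytope and a One-Quarter Law for Multi-Marginal Optimal Transport on Finite State Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** For symmetric $N$-marginal optimal transport on $\ell$ sites with uniform marginal and pairwise cost, the Monge ansatz can miss the optimum. We ask which fraction of the correlation energy, that is, of the difference between the mean-field value and the Kantorovich minimum, the ansatz is guaranteed to recover. For every pair potential and every $N$ this fraction is at least $(\ell-1)/(4\ell-3)$, and the best possible guarantee converges to exactly $1/4$ as $N,\ell\to\infty$. Equivalently, the smallest dilation of the reduced Monge polytope about the product measure that covers the reduced Kantorovich polytope has a factor tending to $4$. Both assumptions on the cost are needed. If the potential may depend on the pair of particles, the best guarantee has order $1/\log N$ for $\ell\ge N$. For symmetric three-body costs it can be zero.

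## 1 Introduction

Let $N,\ell\ge2$, let $X=\{1,\dots,\ell\}$, and let $\bar\lambda$ be the uniform probability measure on $X$. A *coupling* is a probability measure on $X^N$ all of whose one-point marginals equal $\bar\lambda$. We study the Kantorovich problem

$$E_{\rm K}=\min\Big\{\int_{X^N}c\,d\gamma:\ \gamma\text{ is a coupling}\Big\}\tag{1.1}$$

for costs of the form

$$c(x_1,\dots,x_N)=\sum_{i<j}v(x_i,x_j),\qquad v:X^2\to\mathbb R\text{ symmetric}.\tag{1.2}$$

Such problems describe $N$ indistinguishable interacting particles with prescribed density. They arise when the strongly correlated limit of density functional theory is discretized [10, 11].

A *Monge state* is a coupling

$$\gamma=\frac1\ell\sum_{k=1}^{\ell}\delta_{(\sigma_1(k),\dots,\sigma_N(k))},\qquad\sigma_1,\dots,\sigma_N\text{ permutations of }X.\tag{1.3}$$

Let $E_{\rm M}$ be the least cost of a Monge state. For $N=2$ the Birkhoff–von Neumann theorem gives $E_{\rm M}=E_{\rm K}$. Friesecke [9] showed that equality fails for $N=\ell=3$, and Friesecke and Vögler [11] restored it by admitting unequal weights. Vögler [17] studied the reduced Monge polytope, compared it with the reduced Kantorovich polytope for small parameters, and computed their volume ratio on three sites. Emami and Pass [8] found a counterexample for the quadratic cost with unequal marginals, and proposed quantifying the error of the ansatz. The continuous Coulomb counterexample in [16] is of a different kind, since there the two infima agree.

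For metric and squared Euclidean costs, multiplicative approximation guarantees are known from the theory of multi-index assignments [3, 15]. For general $v$, however, the quotient $E_{\rm M}/E_{\rm K}$ is not meaningful, because it changes when a constant is added to $v$. A natural reference value is the mean-field energy

$$E_{\rm MF}=\int_{X^N} c\,d\bar\lambda^{\otimes N}.$$

Choosing the permutations in (1.3) independently and uniformly shows that $E_{\rm K}\le E_{\rm M}\le E_{\rm MF}$. We call $E_{\rm MF}-E_{\rm K}$ the *correlation energy* and ask how much of it Monge states recover. Let $\kappa(N,\ell)\in[0,1]$ be the largest $\kappa$ such that

$$E_{\rm MF}-E_{\rm M}\ \ge\ \kappa\,(E_{\rm MF}-E_{\rm K})\tag{1.4}$$

for all costs (1.2). In combinatorial optimization this normalization is known as the advantage over a random assignment [12].

Splitting the particles into independent pairs and applying the two-marginal theory gives $\kappa(N,\ell)\ge1/N$. We know of no earlier bound that is independent of the parameters. Our main result is

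$$\kappa(N,\ell)\ge\frac{\ell-1}{4\ell-3}\quad\text{for all }N,\ell\ge 2,\qquad\qquad\lim_{\min\{N,\ell\}\to\infty}\kappa(N,\ell)=\frac14.\tag{1.5}$$

In Section 2 we round a symmetric coupling, without bias, to a state of the form (1.3) whose maps are at most two-to-one. This uses the iterated rounding method of Beck and Fiala [6], in a one-sided and mean-preserving form (compare [13, 4]). In Section 3 we turn these maps into permutations in a way that multiplies all pair correlations by the same factor. This gives the lower bound in (1.5), Theorem 3.3.

Section 4 treats the model problem $N=\ell=3$, where the constant is $2/3$.

In Section 5 we construct potentials showing that $1/4$ cannot be improved, Theorem 5.4. The construction encodes a directed cut problem. It draws on the fact, due to Alon, Bollobás, Gyárfás, Lehel and Scott [1], that the largest directed cut of an acyclic digraph may contain barely more than a quarter of the edges.

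In Section 6 we show that distinguishable particles lose a factor of order $\log N$, Theorem 6.1. This is the order familiar from the Grothendieck constant of the complete graph [7, 2], although that constant concerns a different, semidefinite relaxation.

## 2 Rounding the Elements of a Kantorovich Polytope

We identify measures on $X$ and $X^2$ with vectors and matrices. Inequalities between vectors are meant entrywise, $\mathbf 1$ is a vector of ones, and $|\cdot|$ is the Euclidean norm. The operator $S$ averages a measure on $X^N$ over all permutations of the coordinates. We write $M_{ij}\gamma$ for the joint law of $(x_i,x_j)$ under $\gamma$, and $M_2=M_{12}$. Thus

$$M_2S\gamma=\frac1{N(N-1)}\sum_{i\ne j}M_{ij}\gamma.\tag{2.1}$$

We use the coefficient description from [11, 17]. The measure $S\delta_x$ is determined by the empirical measure $\lambda=\frac1N\sum_j\delta_{x_j}$, and is denoted by $\psi_N(\lambda)$. Let $A$ be the matrix whose columns are all these empirical measures. The symmetric couplings are then the measures $\sum_\lambda\alpha_\lambda\psi_N(\lambda)$ with $\alpha\ge0$ and $A\alpha=\bar\lambda$.

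Every column of $A$ sums to one, whatever $N$ is. This is why our bounds do not depend on $N$.

**Lemma 2.1** (unbiased rounding of coefficients). *Let $\alpha\ge0$ and $A\alpha=\bar\lambda$. There is a random vector $z$ of nonnegative integers such that*

$$\mathbb Ez=\ell\alpha,\qquad\sum_\lambda z_\lambda=\ell,\qquad Az\le2\cdot\mathbf 1.$$

*Proof.* Start from $z=\ell\alpha$. We modify $z$ in steps that preserve its mean, its nonnegativity, its sum $\ell$, and the following property:

$$\text{for every }a\in X,\qquad(Az)_a=1\quad\text{or}\quad(A\lceil z\rceil)_a\le2.\tag{2.2}$$

Call a site *critical* if the second alternative fails. Let $F$ be the set of non-integer coordinates of $z$, and suppose it is nonempty. Since $z$ has integer sum, $|F|\ge2$.

The numbers $(A(\lceil z\rceil-z))_a$ are nonnegative, and they exceed $1$ at critical sites. Their sum is $\sum_\lambda(\lceil z_\lambda\rceil-z_\lambda)$, which is an integer smaller than $|F|$. Hence at most $|F|-2$ sites are critical. There is therefore a vector $h\ne0$ supported in $F$ with $\sum_\lambda h_\lambda=0$ and $(Ah)_a=0$ at all critical sites.

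The line $z+\mathbb Rh$ meets the box $[\lfloor z\rfloor,\lceil z\rceil]$ in a segment having $z$ in its relative interior. Move to one of its two endpoints, with the probabilities that make the mean equal to $z$. The vector $\lceil z\rceil$ does not increase and $Az$ is unchanged at critical sites, so (2.2) persists. The set $F$ shrinks. After finitely many steps $z$ is integral, and (2.2) gives $Az\le2\cdot\mathbf 1$. ∎

**Proposition 2.2** (two-to-one representation). *For every symmetric coupling $\gamma$ there are random configurations $x^{(1)},\dots,x^{(\ell)}\in X^N$ such that*

$$\gamma=\mathbb E\,\frac1\ell\sum_{k=1}^\ell S\delta_{x^{(k)}}$$

*and each of the $N$ maps $k\mapsto x^{(k)}_j$ takes every value at most twice.*

*Proof.* Apply Lemma 2.1 to the coefficients of $\gamma$, and take $z_\lambda$ configurations with empirical measure $\lambda$. This gives $\ell$ configurations with the required mean. Together they put at most $2N$ particles on each site. It remains to order the particles within each configuration, which does not affect $S\delta_{x^{(k)}}$.

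Form the bipartite multigraph between configurations and sites with one edge per particle. Split each site into two vertices of degree at most $N$. By Kőnig's theorem [14], a bipartite multigraph of maximum degree $N$ has a proper edge colouring with $N$ colours. Each configuration has degree $N$, so it meets every colour exactly once. Let $x_j^{(k)}$ be the site reached from configuration $k$ along colour $j$. Each original site meets every colour at most twice. ∎

With "once" in place of "twice", this ordering step corresponds to the characterization of Monge states in [11, Theorem 6.1].

## 3 Lower Bound on the Size of the Reduced Monge Polytope

The reduced Kantorovich and Monge polytopes of [9, 17] are

$$\mathcal K=\{M_2S\gamma:\gamma\text{ a coupling}\},\qquad\mathcal M=\operatorname{conv}\{M_2S\gamma:\gamma\text{ a Monge state}\}.$$

Both contain $u=\bar\lambda\otimes\bar\lambda=\ell^{-2}\mathbf 1\mathbf 1^T$.

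**Lemma 3.1** (geometric meaning of $\kappa$). *For $\kappa\ge0$, inequality (1.4) holds for all costs (1.2) if and only if $u+\kappa(\mathcal K-u)\subseteq\mathcal M$.*

*Proof.* We have $\int c\,d\gamma=\binom N2\langle v,M_2S\gamma\rangle$. So (1.4) says that the minimum of $\langle v,\cdot\rangle$ over $\mathcal M$ is at most its minimum over $u+\kappa(\mathcal K-u)$. By the separation theorem, this holds for all symmetric $v$ exactly when the inclusion holds. ∎

A two-to-one map can be made doubly stochastic by giving it weight $1/2$ and spreading the other half over the free capacity. Pair correlations should then be multiplied by about $1/4$. However, the free capacities of different particles are themselves correlated, and for an arbitrary potential this error cannot be neglected. We cancel it exactly by merging some configurations at random.

For use in Section 6 we allow a parameter $t$. The symmetric problem needs only $t=1$.

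**Proposition 3.2** (uniform damping of pair correlations). *Let $t\ge1$ be an integer and $n=t\ell$. Let $T_1,\dots,T_N$ be nonnegative $n\times\ell$ matrices with row sums $1$ and column sums at most $2t$. Put $Y_j=T_j-\frac1\ell\mathbf 1_n\mathbf 1_\ell^T$. Then some convex combination $\hat\gamma$ of Monge states satisfies*

$$M_{ij}\hat\gamma=u+\frac{\ell-1}{4n-3}\cdot\frac1nY_i^TY_j\qquad\text{for all }i\ne j.\tag{3.1}$$

*Proof.* We first construct doubly stochastic matrices. The column sums of $T_j$ form the vector $t\mathbf 1+g_j$, where $g_j=Y_j^T\mathbf 1_n$ has sum zero and satisfies $g_j\le t\mathbf 1$.

Let $f\in\{-t,0,t\}^\ell$ have sum zero. Let $G\in\{0,1\}^{\ell\times n}$ have column sums $1$ and row sums $t\mathbf 1+f$. Define

$$D_j=\frac1{2t}\Big[GT_j+\frac1n(t\mathbf 1-f)(t\mathbf 1-g_j)^T\Big].$$

Both terms in the bracket are nonnegative. Their row sums are $t\mathbf 1+f$ and $t\mathbf 1-f$, and their column sums are $t\mathbf 1+g_j$ and $t\mathbf 1-g_j$. So $D_j$ is doubly stochastic. Substituting $T_j=Y_j+\frac1\ell\mathbf 1_n\mathbf 1_\ell^T$ and $g_j^T=\mathbf 1_n^TY_j$ gives

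$$D_j=\frac1\ell\mathbf 1\mathbf 1^T+\frac1{2t}HY_j,\qquad H=G-\frac1n(t\mathbf 1-f)\mathbf 1_n^T.\tag{3.2}$$

The matrix $H$ does not depend on $j$. It satisfies $\mathbf 1^TH=0$ and $H\mathbf 1_n=2f$, and

$$\operatorname{tr}H^TH=n-\frac2n\big(t^2\ell-|f|^2\big)+\frac1n\big(t^2\ell+|f|^2\big)=n-t+\frac{3|f|^2}n.$$

Next choose $f$ at random so that

$$\mathbb E|f|^2=n\varphi,\qquad\varphi=\frac{n-t}{4n-3}.$$

This is possible because $|f|^2$ can equal $0$ as well as $2\lfloor\ell/2\rfloor t^2$, and the latter is at least $(\ell-1)t=n-t\ge n\varphi$. Given $f$, choose $G$ uniformly among the admissible matrices.

The columns of $H$ are then exchangeable. Hence $\mathbb EH^TH$ has equal diagonal entries and equal off-diagonal entries. Its trace is $n-t+3\varphi=4n\varphi$. The sum of all its entries is $\mathbb E|H\mathbf 1_n|^2$, which also equals $4n\varphi$. So the off-diagonal entries vanish, and

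$$\mathbb EH^TH=4\varphi I.\tag{3.3}$$

Finally, given $f$ and $G$, use the Birkhoff–von Neumann theorem to choose independent random permutation matrices $P_j$ with means $D_j$. They define a Monge state with pair marginals $\frac1\ell P_i^TP_j$. Let $\hat\gamma$ be its expectation over all choices. For $i\ne j$, conditional independence together with (3.2) and (3.3) gives

$$M_{ij}\hat\gamma=\frac1\ell\,\mathbb ED_i^TD_j=u+\frac{\varphi}{t^2\ell}Y_i^TY_j.$$

This is (3.1), since $\varphi/t=(\ell-1)/(4n-3)$. ∎

**Theorem 3.3** (lower bound on the recovered fraction). *For all $N,\ell\ge2$,*

$$u+\frac{\ell-1}{4\ell-3}\,(\mathcal K-u)\subseteq\mathcal M,\qquad\text{that is,}\qquad\kappa(N,\ell)\ge\frac{\ell-1}{4\ell-3}.$$

*Proof.* Let $\mu=M_2\gamma$ for a symmetric coupling $\gamma$, and take the random configurations of Proposition 2.2. Let row $k$ of $T_j$ be the unit vector at $x_j^{(k)}$. For each outcome, Proposition 3.2 with $t=1$ provides a measure $\hat\gamma$.

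With $\Pi=I-\frac1\ell\mathbf 1\mathbf 1^T$ we have $Y_j=T_j\Pi$. Averaging (3.1) over $i\neq j$ and using (2.1) gives

$$M_2S\hat\gamma=u+\frac{\ell-1}{4\ell-3}\;\Pi\,M_2\Big(\frac1\ell\sum_kS\delta_{x^{(k)}}\Big)\,\Pi.$$

The left side belongs to $\mathcal M$, and so does its expectation $u+\frac{\ell-1}{4\ell-3}\Pi\mu\Pi$. Since $\mu$ has uniform marginals, $\Pi\mu\Pi=\mu-u$. ∎

**Remark 3.4.**

1) On two sites the polytopes coincide [17, Remark 3.5]. Hence $\kappa(N,\ell)\ge2/9$ for all $N$ and $\ell$.

2) The construction never uses $v$. It turns a coupling into one random Monge state whose expected gain over the mean field is exactly $\frac{\ell-1}{4\ell-3}$ times that of the coupling, for all pair potentials simultaneously.

3) There is no analogue for three-body costs. Take $X=\{-1,1\}$, $N\ge3$ and $c=\sum_{i<j<k}x_ix_jx_k$. Every Monge state has the form $\frac12(\delta_x+\delta_{-x})$, so $E_{\rm M}=E_{\rm MF}=0$. If $x_3=-x_1x_2$ and all other coordinates are independent uniform signs, we obtain a coupling of cost $-1$. Monge states thus recover none of the correlation energy.

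## 4 A Model Problem: Three Marginals on Three Sites

In the smallest case in which the polytopes differ, the constant can be read off from their vertices.

**Proposition 4.1.** $\kappa(3,3)=2/3$.

*Proof.* Use the coordinates $\xi=18(\mu_{12},\mu_{13},\mu_{23})$, in which $u=(2,2,2)$. A symmetrized Monge state is a division of the multiset $\{1,1,1,2,2,2,3,3,3\}$ into three triples. Up to relabelling the sites, the possibilities are as follows.

| Triples | $\xi$ |
|---|---|
| $111,\ 222,\ 333$ | $(0,0,0)$ |
| $112,\ 122,\ 333$ | $(4,0,0)$ |
| $123,\ 123,\ 123$ | $(3,3,3)$ |
| $123,\ 112,\ 233$ | $(3,1,3)$ |
| $112,\ 223,\ 133$ | $(2,2,2)$ |

By [9, Theorem 2.1], the only vertices of $\mathcal K$ outside $\mathcal M$ are $(3,0,3)$ and its coordinate permutations. The identity

$$u+\tfrac23\big((3,0,3)-u\big)=\tfrac23(3,1,3)+\tfrac16(4,0,0)+\tfrac16(0,0,4)$$

therefore gives $\kappa(3,3)\ge2/3$. Conversely, the functional $\xi_1-2\xi_2+\xi_3$ vanishes at $u$, equals $6$ at $(3,0,3)$, and is at most $4$ on $\mathcal M$. ∎

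## 5 Upper Bound on the Size of the Reduced Monge Polytope

We first show that a pair potential can simulate a packing problem with a quadratic objective. We then construct a packing problem that loses a factor of almost $4$.

Let $B\in[0,1]^{m\times n}$ have no zero column, and let $p,w\in(0,1]^n$ satisfy $Bw\le\mathbf 1$. Put

$$\Gamma=\max\Big\{\sum_ip_i\tau_i^2:\ \tau\ge0,\ B\tau\le\mathbf 1\Big\},\qquad d=m+n,\qquad W=\sum_iw_i.$$

Up to scaling and small errors, a Kantorovich state will gain $p\cdot w$, while Monge states will gain at most $\Gamma$.

Fix $\delta,\varepsilon\in(0,1]$. Writing vectors of $\mathbb R^d$ as $y=(y',\delta\tau)$ with $y'\in\mathbb R^m$ and $\tau\in\mathbb R^n$, define the quadratic form

$$q(y)=\sum_ip_i\tau_i^2-\Lambda^2|y'-B\tau|^2,\qquad\Lambda=\frac n{\delta\varepsilon}.$$

Let $\|q\|$ be the largest absolute entry of its symmetric matrix. Then

$$\|q\|\le\delta^{-2}(1+m\Lambda^2).\tag{5.1}$$

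**Lemma 5.1.** *If finitely many vectors $y^{(k)}\ge0$ satisfy $\sum_ky^{(k)}\le\mathbf 1$, then $\sum_kq(y^{(k)})\le(1+\varepsilon)^2\Gamma$.*

*Proof.* Discard the vectors with $q\le0$. Each remaining vector $(y',\delta\tau)$ satisfies $\Lambda|y'-B\tau|\le|\tau|\le\|\tau\|_1$, and therefore

$$B\tau\le y'+\Lambda^{-1}\|\tau\|_1\mathbf 1.$$

Let $\bar\tau$ be the sum of the remaining vectors $\tau$. Since $\delta\bar\tau\le\mathbf 1$, we have $\|\bar\tau\|_1\le n/\delta$. Summing the last display gives $B\bar\tau\le(1+\varepsilon)\mathbf 1$. As all coordinates are nonnegative,

$$\sum_kq(y^{(k)})\le\sum_ip_i\bar\tau_i^2\le(1+\varepsilon)^2\Gamma.\qquad∎$$

The next proposition also covers distinguishable particles. Let $\tilde\kappa(N,\ell)$ be the largest $\kappa$ for which (1.4) holds for all costs

$$c(x)=\sum_{i<j}v_{ij}(x_i,x_j),\qquad v_{ij}:X^2\to\mathbb R\text{ arbitrary}.\tag{5.2}$$

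**Proposition 5.2** (from packing problems to pair costs). *Let $\ell\ge W+d$, and put*

$$\eta=\|q\|\Big(\frac{d^2}{\ell-W}+\frac{2d}R\Big).$$

a) *If the column sums of $B$ are at most $1-\delta$, then with $R=N$,*

$$\kappa(N,\ell)\,(p\cdot w-2\eta)\le(1+\varepsilon)^2\Gamma+\eta.$$

b) *Without any condition on the column sums, the same inequality holds for $\tilde\kappa(N,\ell)$ if $N\ge d$ and $R=\lfloor N/d\rfloor$.*

*Proof.* In each case we define an occupation vector $\omega(x)\in\mathbb R^d$ and a family of product measures $\gamma_y$ on $X^N$.

In case a), let $\omega_a(x)=\frac1N\#\{j:x_j=a\}$ for $a\le d$. For $y\ge0$ with $\|y\|_1\le1$, let $\gamma_y=\lambda_y^{\otimes N}$. Here $\lambda_y$ equals $y$ on the first $d$ sites and spreads the remaining mass evenly over the other sites.

In case b), choose disjoint sets $J_1,\dots,J_d$ of $R$ particles each, and let $\omega_a(x)=\frac1R\#\{j\in J_a:x_j=1\}$. For $y\in[0,1]^d$, the measure $\gamma_y$ places the particles independently. A particle in $J_a$ is at site $1$ with probability $y_a$, and is otherwise uniform on the other sites. Particles outside these sets are uniform on $X$.

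Take the cost $c=-q\circ\omega$. It is a sum of one-particle and two-particle terms. Distributing each one-particle term evenly over the $N-1$ pairs containing that particle shows that $c$ has the form (1.2) in case a) and (5.2) in case b).

In both cases the one-point marginals of $\gamma_y$ are affine in $y$, and $\gamma_{\mathbf 1/\ell}=\bar\lambda^{\otimes N}$. Under $\gamma_y$ the vector $\omega$ has mean $y$. Its covariance matrix is $(\operatorname{diag}y-yy^T)/R$ in case a) and $\operatorname{diag}(y_a(1-y_a))/R$ in case b). Consequently

$$\Big|\int q\circ\omega\,d\gamma_y-q(y)\Big|\le\frac{2\|q\|\,\|y\|_1}R.\tag{5.3}$$

We now estimate the three energies. Taking $y=\mathbf 1/\ell$ in (5.3) and using $|q(y)|\le\|q\|\,\|y\|_1^2$ gives

$$|\ell E_{\rm MF}|\le\eta.$$

The $\ell$ configurations of a Monge state satisfy $\sum_k\omega(x^{(k)})=\mathbf 1$. So Lemma 5.1 gives

$$-\ell E_{\rm M}\le(1+\varepsilon)^2\Gamma.$$

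For the Kantorovich problem, put $y^i=(Be_i,\delta e_i)$ for $1\le i\le n$, where $e_i$ is the $i$-th unit vector. Then $q(y^i)=p_i$ and $\sum_iw_iy^i\le\mathbf 1$. Set

$$w_0=\ell-W,\qquad y^0=\frac1{w_0}\Big(\mathbf 1-\sum_{i=1}^nw_iy^i\Big).$$

We have $y^0\ge0$ and $\|y^0\|_1\le d/w_0\le1$. All the measures $\gamma_{y^i}$ are defined; in case a) this uses the condition on the column sums.

Since $\sum_{i=0}^nw_i=\ell$ and $\sum_{i=0}^nw_iy^i=\mathbf 1$, the measure $\frac1\ell\sum_{i=0}^nw_i\gamma_{y^i}$ is a coupling. Moreover $\sum_{i=0}^nw_i\|y^i\|_1=d$ and $w_0|q(y^0)|\le\|q\|d^2/w_0$. By (5.3),

$$-\ell E_{\rm K}\ge p\cdot w-\eta.$$

Inserting the three estimates into (1.4) proves both assertions. ∎

The packing problem we need has many levels of rapidly increasing size. Each variable has one large coefficient, in a constraint of its own. That constraint is almost filled by tiny contributions from later levels. A variable can therefore be large only if the later levels are used sparingly, as in the directed cut problem of [1].

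**Lemma 5.3** (a packing problem with ratio close to one quarter). *For every integer $r\ge2$ there are $B,p,w$ as above, with $d\le3r(r+1)^{r^2}$ and column sums at most $1-\frac1{r+2}$, such that*

$$p\cdot w=r^2,\qquad\Gamma\le\Big(1+\frac2r\Big)^2\Big(\frac{r^2}4+r\Big).$$

*Proof.* For $1\le j\le r^2$ let $W_j=r(r+1)^{j-1}$, so that

$$1+\sum_{i<j}W_i=\frac{W_j}r.\tag{5.4}$$

Index the columns by disjoint levels $I_1,\dots,I_{r^2}$ with $|I_j|=rW_j$. For $i\in I_j$ put $w_i=1/r$ and $p_i=1/W_j$. Then $p\cdot w=r^2$.

Define the following linear forms in $\tau$:

$$\rho_j=\frac1{W_j}\sum_{i\in I_j}\tau_i\quad(1\le j\le r^2),\qquad b_j=\frac1r\sum_{k=j+1}^{r^2}\Big(1-\frac1r\Big)^{k-j-1}\rho_k\quad(0\le j\le r^2).$$

Let the rows of $B_0$ be the forms $\rho_j$ and $\tau_i+b_j$, for $1\le j\le r^2$ and $i\in I_j$. There are $n\le r(r+1)^{r^2}$ columns and $m=n+r^2$ rows, which gives the bound on $d$.

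By (5.4), a column in level $k$ has sum at most

$$1+\frac1{W_k}+\sum_{j<k}rW_j\cdot\frac1{rW_k}=1+\frac1r.$$

At $\tau=w$ we have $\rho_j=1$ and $b_j\le1$, so $B_0w\le(1+\frac1r)\mathbf 1$. Thus $B=\frac r{r+2}B_0$ has the required column sums and satisfies $Bw\le\mathbf 1$.

By homogeneity, it remains to show that $\tau\ge0$ and $B_0\tau\le\mathbf 1$ imply $\sum_ip_i\tau_i^2\le r^2/4+r$. For such $\tau$, all $\rho_j$ and $b_j$ lie in $[0,1]$, and $\tau_i\le1-b_j$ for $i\in I_j$. Hence

$$\sum_ip_i\tau_i^2\le\sum_{j=1}^{r^2}\rho_j(1-b_j).$$

The definition of $b_j$ gives $b_{j-1}-b_j=(\rho_j-b_j)/r$, and therefore

$$\rho_j(1-b_j)=b_j(1-b_j)+\frac r2\Big[(1-b_j)^2-(1-b_{j-1})^2\Big]+\frac{(\rho_j-b_j)^2}{2r}.$$

Sum over $j$. The first terms contribute at most $r^2/4$. The second terms telescope to at most $r/2$, and the third terms contribute at most $r/2$. ∎

**Theorem 5.4** (sharpness of one quarter). *There is an absolute constant $C$ such that, whenever $L=\min\{N,\ell\}\ge3$,*

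$$\frac{\ell-1}{4\ell-3}\ \le\ \kappa(N,\ell)\ \le\ \frac14+C\sqrt{\frac{\log\log L}{\log L}}.$$

*In particular, $\kappa(N,\ell)\to1/4$ as $N,\ell\to\infty$, at any relative rate.*

*Proof.* The lower bound is Theorem 3.3. For the upper bound, use the data of Lemma 5.3 with $\delta=1/(r+2)$ and $\varepsilon=1/r$. By that lemma and (5.1), the numbers $d$, $W$ and $\|q\|$ are all at most $\exp(O(r^2\log r))$. So there is an absolute constant $C_1$ such that $L\ge\exp(C_1r^2\log r)$ implies $\ell\ge W+d$ and $\eta\le1$. Proposition 5.2 a) then gives

$$\kappa(N,\ell)\le\frac{(1+\frac1r)^2(1+\frac2r)^2(\frac{r^2}4+r)+1}{r^2-2}=\frac14+O\Big(\frac1r\Big).$$

For large $L$ we may take $r$ to be the integer part of a small fixed multiple of $\sqrt{\log L/\log\log L}$. The remaining values of $L$ are covered by $\kappa\le1$ after enlarging $C$. ∎

## 6 Logarithmic Loss for Distinguishable Particles

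The reordering of particles in Proposition 2.2 is not available for the costs (5.2). In that setting no bound independent of $N$ exists.

**Theorem 6.1** (pair-dependent potentials). *There is an absolute constant $C$ such that, for all $N,\ell\ge2$,*

$$\frac1{96\lceil\log_2(2N)\rceil}\ \le\ \tilde\kappa(N,\ell)\ \le\ \frac C{\log\min\{N,\ell\}}.$$

*In particular, $\tilde\kappa(N,\ell)$ has exact order $1/\log N$ for $\ell\ge N$.*

*Proof.* For the lower bound we replace Section 2 by sampling with alterations, as used for sparse packing programs in [5].

Let $\gamma$ be a coupling and $t=\lceil\log_2(2N)\rceil$. Draw $x^{(1)},\dots,x^{(t\ell)}$ independently from $\gamma$, and mark each index independently with probability $1/6$. Call $k$ *crowded* if, for some $j$, at least $t$ marked indices $k'\ne k$ satisfy $x_j^{(k')}=x_j^{(k)}$. Given $x^{(k)}=x$, this event is independent of the mark of $k$, and its probability $\pi(x)$ satisfies

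$$\pi(x)\le N\binom{t\ell}t(6\ell)^{-t}\le N(e/6)^t\le\frac12.$$

Retain each marked, uncrowded index $k$ with probability $1/\big(2(1-\pi(x^{(k)}))\big)$. Then, given $x^{(k)}$, the index $k$ is retained with probability exactly $1/12$. In any coordinate, at most $t$ retained configurations share a value.

Let row $k$ of $T_j$ be the unit vector at $x_j^{(k)}$ if $k$ is retained, and $\bar\lambda$ otherwise. The column sums are at most $t+t=2t$. The rows of $Y_j$ belonging to unretained indices vanish, so

$$\mathbb E\,\frac1{t\ell}Y_i^TY_j=\frac1{12}(M_{ij}\gamma-u).$$

Apply Proposition 3.2 and take expectations. We obtain a convex combination of Monge states whose pair marginals are

$$u+\frac{\ell-1}{12(4t\ell-3)}\,(M_{ij}\gamma-u).$$

The factor is at least $1/(96t)$. Choosing $\gamma$ optimal proves the lower bound.

For the upper bound, fix an integer $s\ge2$ and put $n=s^3$. For each $h\in\{1,\dots,s\}$, partition $\{1,\dots,n\}$ into $h^2$ blocks of size at most $2s^3/h^2$. Let the rows of $B$ be the indicator vectors of all $h$-element subsets of these blocks, for all $h$. Since $(s/h)^h\le e^s$, the number of rows satisfies

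$$m\le\sum_{h=1}^sh^2\Big(\frac{2es^3}{h^3}\Big)^h\le s^3(2e^4)^s.$$

With $p_i=1$ and $w_i=1/s$ we have $Bw\le\mathbf 1$ and $p\cdot w=s^2$.

Let $\tau\ge0$ and $B\tau\le\mathbf 1$. Among the $h^3$ largest coordinates of $\tau$, some $h$ lie in one block of the $h$-th partition. Their sum is at most $1$, so the coordinate of rank $h^3$ is at most $1/h$. It follows that

$$\Gamma\le\sum_{h=1}^s\frac{(h+1)^3-h^3}{h^2}\le7s.$$

Take $\delta=\varepsilon=1$. By (5.1), the numbers $d$, $W$ and $\|q\|$ are at most $e^{O(s)}$. Hence, for an absolute constant $C_2$, Proposition 5.2 b) applies with $\eta\le1$ whenever $\min\{N,\ell\}\ge e^{C_2s}$. It gives

$$\tilde\kappa(N,\ell)\le\frac{28s+1}{s^2-2}.$$

Choose the largest admissible $s$. If no $s\ge2$ is admissible, use $\tilde\kappa\le1$. ∎

Some finer questions remain open. Our bounds place the infimum of $\kappa(N,\ell)$ over all finite parameters in $[2/9,1/4]$, and we have not proved that it equals the limit $1/4$. We also do not know whether $\kappa(N,3)\ge2/3$ for every $N$. Finally, the potentials of Section 5 are built for the purpose and involve many scales. It would be interesting to know how much larger the recovered fraction is for a fixed physical interaction on a regular grid.

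## References

[1] N. Alon, B. Bollobás, A. Gyárfás, J. Lehel, A. Scott. Maximum directed cuts in acyclic digraphs. *J. Graph Theory* 55 (2007), 1–13.

[2] N. Alon, K. Makarychev, Y. Makarychev, A. Naor. Quadratic forms on graphs. *Invent. Math.* 163 (2006), 499–522.

[3] H.-J. Bandelt, Y. Crama, F. C. R. Spieksma. Approximation algorithms for multi-dimensional assignment problems with decomposable costs. *Discrete Appl. Math.* 49 (1994), 25–50.

[4] N. Bansal. On a generalization of iterated and randomized rounding. arXiv:1811.01597.

[5] N. Bansal, N. Korula, V. Nagarajan, A. Srinivasan. Solving packing integer programs via randomized rounding with alterations. *Theory Comput.* 8 (2012), 533–565.

[6] J. Beck, T. Fiala. "Integer-making" theorems. *Discrete Appl. Math.* 3 (1981), 1–8.

[7] M. Charikar, A. Wirth. Maximizing quadratic programs: extending Grothendieck's inequality. *Proc. FOCS* 2004, 54–60.

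[8] P. Emami, B. Pass. On the existence of Monge solutions to multi-marginal optimal transport with quadratic cost and uniform discrete marginals. arXiv:2401.12417.

[9] G. Friesecke. A simple counterexample to the Monge ansatz in multimarginal optimal transport, convex geometry of the set of Kantorovich plans, and the Frenkel–Kontorova model. *SIAM J. Math. Anal.* 51 (2019), 4332–4355. Numbering as in arXiv:1808.04318.

[10] G. Friesecke, C. B. Mendl, B. Pass, C. Cotar, C. Klüppelberg. N-density representability and the optimal transport limit of the Hohenberg–Kohn functional. *J. Chem. Phys.* 139 (2013), 164109.

[11] G. Friesecke, D. Vögler. Breaking the curse of dimension in multi-marginal Kantorovich optimal transport on finite state spaces. *SIAM J. Math. Anal.* 50 (2018), 3996–4019. Numbering as in arXiv:1801.00341.

[12] J. Håstad, S. Venkatesh. On the advantage over a random assignment. *Random Structures Algorithms* 25 (2004), 117–149.

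[13] R. M. Karp, F. T. Leighton, R. L. Rivest, C. D. Thompson, U. V. Vazirani, V. V. Vazirani. Global wire routing in two-dimensional arrays. *Algorithmica* 2 (1987), 113–129.

[14] D. Kőnig. Über Graphen und ihre Anwendung auf Determinantentheorie und Mengenlehre. *Math. Ann.* 77 (1916), 453–465.

[15] Y. Kuroki, T. Matsui. Approximation algorithm for multidimensional assignment problem minimizing the sum of squared errors. Technical Report METR 2007-03, University of Tokyo, 2007.

[16] OpenAI. A counterexample to the Monge ansatz for the three-marginal Coulomb cost. Preprint, github.com/openai/math, 2026.

[17] D. Vögler. Geometry of Kantorovich polytopes and support of optimizers for repulsive multi-marginal optimal transport on finite state spaces. arXiv:1901.04568.
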